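# Sure screening and sparse recovery in polynomial time without moment conditions, for linear models with Gaussian-copula predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based screening utilities, such as the modified Hoeffding measure, can be estimated without moment conditions. Heavy tails can nevertheless make them too small to be useful: with $s$ active Cauchy predictors, screening by that measure still fails at sample sizes of order $s^2/\log^2 s$. We show that this loss is avoidable. Consider a sparse linear model whose $p$ predictors have arbitrary marginal laws and a Gaussian copula of bounded condition number, and whose error is independent of the predictors and otherwise arbitrary. We give an iterative screening procedure that runs in time polynomial in $n$, $p$ and the logarithm of the range of scales. Once $n$ exceeds a constant multiple of $s\log(np)$, it selects $O(s)$ variables and attains error $O(s\log(np)/n)$ in a truncated quadratic loss, simultaneously for all sparse coefficient vectors. For all nondegenerate margins this rate is optimal up to the logarithm. Under a small-ball condition, we obtain the Gaussian-design Euclidean rate and exact recovery from noiseless data. For independent predictors, a second pass identifies the active set exactly when each truncated signal exceeds a constant multiple of $\log(np)/n$. No moment of any order is assumed.

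**AMS 2000 subject classifications:** 62J05, 62G35, 62C20, 94A12.

**Keywords and phrases:** Compressed sensing, Feature screening, Gaussian copula, Heavy tails, Hoeffding measure, Sure screening property.

## 1. INTRODUCTION

Sure independence screening [4] ranks predictors by a marginal utility and discards all but the leading ones. Much subsequent work has tried to free this idea from assumptions on the tails of the data. [10] used Kendall's tau, and [18] recently designed a codifference utility for heavy-tailed predictors. Yu, He and Zhou [19] used a modified Hoeffding measure, which is the coefficient of [2]. They proved a sure screening theorem for their procedure, ROM-SIS, with no moment condition on the predictors or the response.

Theorems of this kind show that a utility is estimated accurately, and they assume that it is large for the active variables. That assumption can hide a substantial cost. Correlation can make the utility of an active variable vanish. Heavy tails can make it very small even when the predictors are independent, as Proposition 4.1 shows. The underlying question therefore remains: without moment conditions, can an efficient procedure find the active variables from as few observations as a Gaussian design requires?

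The question is difficult even for noiseless linear models. Lecué and Mendelson [9] proved that basis pursuit succeeds with order $s\log(ep/s)$ measurements if the entries of the design have about $\log p$ well-behaved moments. They also proved that this requirement is nearly necessary for basis pursuit, whereas exhaustive $\ell_0$ minimization needs only a small-ball condition. Normalizing the columns does not close this gap [14]. For a fixed coefficient vector, robust gradient methods reach sample size $s\log p$ under fourth moments [12]. The recent work [21] weakens the moment conditions but retains them. We know of no earlier efficient method that reaches this sample size for independent predictors with arbitrary laws.

In this paper we give such a method, and we allow the predictors to be correlated through a well-conditioned Gaussian copula. The method minimizes a bounded loss one coordinate at a time and gradually lowers the scale of the loss. Its guarantee is uniform over all sparse coefficient vectors and tolerates a small fraction of arbitrarily altered responses. The main step is to show that every coordinatewise local minimum with a small objective value is statistically accurate, whatever the marginal laws are. This combines a population inequality (Proposition 2.1) with a uniform deviation bound (Lemma A.2).

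The components of the algorithm are familiar. Iterated screening goes back to [4], pairwise differencing is used in [7], and lowering the scale of a bounded loss is the graduated nonconvexity of [1]. Our use of insertions and deletions follows [20] and [6]. Local optima of robust nonconvex losses are studied in [13]. The proofs use Gaussian inequalities from [3], [5] and [15], and offset symmetrization in the manner of [11].

Unlike [19], we assume a linear model. Our constants depend on the conditioning of the copula and have not been optimized.

Section 2 introduces the signal measure and the procedure. Section 3 states the guarantees and a lower bound. Section 4 gives three analytic examples. The proofs are in the Appendix.

## 2. GRADUATED ITERATIVE SCREENING

### 2.1 A moment-free measure of signal

Let $\mathbf x=(X_1,\dots,X_p)^T$. We use two conditions.

**(C1)** $X_k=g_k(Z_k)$, where the $g_k$ are arbitrary Borel functions, $Z\sim N(0,\Sigma)$, and $\Sigma$ is a correlation matrix with all eigenvalues in $[1/\kappa,\kappa]$.

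**(C2)** $Y=\alpha+\beta^T\mathbf x+e$, where $e$ is independent of $\mathbf x$ and $\beta$ has at most $s\ge1$ nonzero entries. We observe $2n$ independent copies of $(\mathbf x,Y)$, except that at most $n_0$ responses may have been replaced by arbitrary values.

Every vector of independent predictors satisfies (C1) with $\kappa=1$. The functions $g_k$, the matrix $\Sigma$ and the law of $e$ are unknown. The replacements may depend on all the data. Write $\mathcal A=\{k:\beta_k\ne0\}$ and let $\mathcal I$ be its complement. We assume $n,p\ge2$ and put
$$
\ell=\log(np),\qquad \theta_n=\frac{s\ell+n_0}{n}.
$$

Form the differences
$$
D_i=\mathbf x_{2i}-\mathbf x_{2i-1},\qquad y_i=Y_{2i}-Y_{2i-1},\qquad \varepsilon_i=e_{2i}-e_{2i-1}.
$$
Then $y_i=\beta^TD_i+\varepsilon_i$ for all but at most $n_0$ indices $i\le n$. Let $(D,\varepsilon)$ be a generic copy, and write $D^{(k)}$ for the $k$th coordinate of $D$. Both $D$ and $\varepsilon$ are symmetric.

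**Definition 2.1.** *The truncated signal of a coefficient $t$ on predictor $k$, and that of a vector $u\in\mathbb R^p$, are*
$$
v_k(t)=E\min\{1,(tD^{(k)})^2\},\qquad V(u)=\sum_{k=1}^p v_k(u_k).
$$

The function $v_k$ is continuous and nondecreasing in $|t|$. Also
$$
V(tu)\le\max(1,t^2)\,V(u).\tag{2.1}
$$
For $|t|\le1$, $v_k(t)$ has order $t^2$ for a standard normal predictor and order $|t|$ for a standard Cauchy predictor.

We use the loss
$$
\rho(z)=\begin{cases}z^2,&|z|\le1,\\ 2-(2-|z|)^2,&1<|z|\le2,\\ 2,&|z|>2.\end{cases}
$$
It is nondecreasing in $|z|$ and satisfies $\min(1,z^2)\le\rho(z)\le\min(2,z^2)$. Its derivative is bounded by 2 in absolute value and is 2-Lipschitz.

Given $u\in\mathbb R^p$ and a noise variable $\zeta$, put
$$
z_k=u_kD^{(k)},\qquad W=\sum_k z_k,\qquad S=W+\zeta .
$$
Here $u$ represents a standardized coefficient error and $S$ the resulting residual. For $F\subset\{1,\dots,p\}$ define
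$$
G_{t,F}=\sum_{k\in F}\{\rho(S)-\rho(S-tz_k)\}.\tag{2.2}
$$
Each summand is the gain from correcting a fraction $t$ of the error in one coordinate. We write $G_t$ when $F$ contains all indices, and we set $\tau=1/(2\kappa)$.

**Proposition 2.1.** *Under (C1) there is a constant $0<c_0\le(40\kappa^2)^{-2}$, depending only on $\kappa$, such that the following hold for every $u$ and every symmetric $\zeta$ independent of $D$.*

*(i) $E\rho(W)\ge\min\{V(u),c_0\}/(2\kappa)$, and $E\rho(S)-E\rho(\zeta)\le4\kappa V(u)$.*

*(ii) $|EG_{1,F}|\le8\kappa V(u)$ for every $F$.*

*(iii) If $V(u)\le c_0$ and $E\rho(\zeta)\le c_0$, then $E(G_1+8\kappa^2G_\tau)\ge V(u)/2$.*

**Remark 2.1.** Part (i) shows that small values of $V$ are equivalent to small prediction errors in the loss $\rho$. Part (iii) says that single-coordinate moves detect any such error. It uses two step sizes. Short steps handle many small, correlated contributions to the residual. Full steps handle rare large contributions, on which a bounded loss is flat.

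### 2.2 The screening procedure

The procedure uses two constants $c_1\in(0,1)$ and $C_1$, which depend only on $\kappa$, and a numerical precision $r_{\min}>0$. For $r>0$ let
$$
Q_r(b)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-b^TD_i}{r}\Big)+\Delta\|b\|_0,\qquad \Delta=\frac{C_1\ell}{n}.
$$

1. Start with $b=0$ and $r=r_0:=\max\{r_{\min},\,c_1^{-1}\max_i|y_i|\}$.
2. While some change of a single coordinate of $b$ lowers $Q_r(b)$ by more than $1/n$, make such a change.
3. If $r>r_{\min}$ and $Q_{r/2}(b)\le c_1$, halve $r$ and return to step 2. Otherwise output $\hat b=b$, $\hat r=r$ and $\hat{\mathcal A}=\{k:\hat b_k\ne0\}$.

We call this graduated iterative screening (GIS). Each search in step 2 is a marginal screening of the current residuals. The procedure needs neither $s$, nor the scale of the noise, nor any information on the margins.

**Remark 2.2.** The inequality $Q_r(b)\le c_1$ holds throughout, so each scale involves fewer than $n$ changes. In one coordinate, the loss is piecewise quadratic with at most $4n$ knots, and sorting the knots gives its global minimum in $O(n\log n)$ operations. The total cost is therefore
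$$
O\big(n^2p\log n\,\{1+\log(r_0/r_{\min})\}\big)
$$
arithmetic operations and comparisons, for every data set.

## 3. THEORETICAL PROPERTIES

Let $\sigma\ge0$ be any number such that $P(|\varepsilon|>\sigma)\le c_1/8$, and put $\sigma_*=\max(\sigma,r_{\min})$. Thus $\sigma$ is a fixed quantile of the noise. It is finite for every error law, and it may be taken to be zero when there is no noise.

### 3.1 Sure screening property

**Theorem 3.1 (Estimation and sure screening).** *For each $\kappa\ge1$, the constants $c_1,C_1$ and further positive constants $c,C$ can be chosen, depending only on $\kappa$, so that the following holds under (C1) and (C2).*

*There is an event of probability at least $1-(np)^{-3}$, determined by the predictors and errors alone, on which*
$$
V\Big(\frac{\hat b-\beta}{\sigma_*}\Big)\le C\theta_n,\qquad |\hat{\mathcal A}|\le C\Big(s+\frac{n_0}{\ell}\Big).\tag{3.1}
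$$
*These bounds hold simultaneously for all $s,n_0$ with $\theta_n\le c$, all $\alpha$ and $s$-sparse $\beta$, all replacements of responses, and all $r_{\min}>0$. In particular,*
$$
\sum_{k\in\mathcal A\setminus\hat{\mathcal A}}v_k(\beta_k/\sigma_*)\le C\theta_n .
$$
*Hence $\mathcal A\subset\hat{\mathcal A}$ whenever $\min_{k\in\mathcal A}v_k(\beta_k/\sigma_*)>C\theta_n$.*

The signal condition compares each coefficient with the noise $e$. It does not involve the marginal association between $X_k$ and $Y$, or the sizes of the other coefficients.

**Corollary 3.1 (Sparse recovery).** *Suppose also that $P(|D^{(k)}|\ge1)\ge q>0$ for every $k$, and that $\theta_n\le c'q$, where $c'>0$ depends only on $\kappa$. On the event of Theorem 3.1,*
$$
\|\hat b-\beta\|_2^2\le\frac{C\sigma_*^2}{q}\cdot\frac{s\log(np)+n_0}{n}.
$$
*If $e=0$, then $\|\hat b-\beta\|_2\le r_{\min}/2$. If, in addition, $n_0=0$ and $r_{\min}\le\min_{k\in\mathcal A}|\beta_k|$, then $\beta$ is the unique vector supported on $\hat{\mathcal A}$ that solves $y_i=b^TD_i$ for all $i\le n$.*

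Thus, for designs satisfying (C1), the small-ball condition alone permits efficient uniform recovery from $O(s\log(np))$ measurements.

### 3.2 Ranking consistency property

For independent predictors, the factor $s$ in the signal condition can be removed. Take a second independent sample of $2n$ observations and form its differences. On that sample define
$$
R_{ik}=\frac{y_i-\sum_{j\ne k}\hat b_jD_i^{(j)}}{\hat r},\qquad
\tilde\omega_k=\max_{t\in\mathbb R}\frac1n\sum_{i=1}^n\big\{\rho(R_{ik})-\rho(R_{ik}-tD_i^{(k)})\big\}.
$$

**Theorem 3.2 (Ranking consistency).** *Assume (C2), independent predictors, no altered responses in either sample, and $s\ell/n\le c$. Run GIS with the constants for $\kappa=1$. There are absolute constants $C_2,C'$ such that, if*
$$
\min_{k\in\mathcal A}v_k(\beta_k/\sigma_*)\ge C'\ell/n,
$$
*then with probability at least $1-(np)^{-2}$,*
$$
\max_{k\in\mathcal I}\tilde\omega_k\le C_2\ell/n<\min_{k\in\mathcal A}\tilde\omega_k .
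$$

Thresholding at $C_2\ell/n$ therefore returns $\mathcal A$ exactly. We do not prove this sharper selection result for correlated predictors.

### 3.3 A lower bound for every design

**Theorem 3.3.** *Assume (C2) with $e\sim N(0,1)$, $n_0=0$ and $s\le p$. Let $\mathbf x$ have any law such that $P(D^{(k)}\ne0)\ge1/n$ for $k\le s$. For every estimator $\tilde b$, even one that knows this law,*
$$
\sup_{\alpha,\ \|\beta\|_0\le s}P\Big\{V(\tilde b-\beta)\ge\frac{s}{1024\,n}\Big\}\ge\frac1{15}.
$$
*Moreover, for each $k\le s$, every test of $\beta_k=0$ against $v_k(\beta_k)=1/(16n)$ has worst-case error probabilities whose sum is at least $1/4$.*

For uncorrupted data, the rate in (3.1) and the threshold in Theorem 3.2 are therefore optimal up to the factor $\ell$, for every nondegenerate choice of margins. For Gaussian predictors the minimax squared error has order $\sigma^2s\log(p/s)/n$ [17]. In that case Corollary 3.1 is optimal including the logarithm, provided that $n\le p$ and $s\le p^{a}$ for a fixed $a<1$.

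## 4. EXAMPLES

**Example 1 (Cauchy predictors).** Let the predictors be independent standard Cauchy variables and let $Y=X_1+\dots+X_s$. ROM-SIS retains the $d$ predictors with the largest values of
$$
\hat\omega_k=\iint\{\hat F_{k,Y}(x,y)-\hat F_k(x)\hat F_Y(y)\}^2\,d\hat F_k(x)\,d\hat F_Y(y).
$$

**Proposition 4.1.** *In this model, let $n,s\to\infty$ with $n=O(s^2/\log^2s)$, $p\ge2s$ and $d=o(p)$. The expected proportion of active predictors retained by ROM-SIS tends to zero.*

Corollary 3.1 applies here with $q=1/2$. For instance, take $p=s^3$ and $n=\lceil s^{3/2}\rceil$. GIS with $r_{\min}=1$, followed by the solution of a linear system, recovers $\beta$ exactly with probability tending to one. ROM-SIS with $d=n$ loses almost every active variable.

If noise is added, (3.1) gives $\|\hat b-\beta\|_1=O(\sigma_*s\ell/n)$ once $s\ell/n$ is small. This is faster than the order $\sigma s\sqrt{\ell/n}$ familiar from Gaussian designs, so the procedure benefits from the heavy tails.

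**Example 2 (An active variable with no marginal signal).** Take normal predictors with $\Sigma_{jk}=0.5^{|j-k|}$, a design used in [19], and let $Y=X_1-0.5X_2+e$. Then $X_2$ is independent of $Y$, so its modified Hoeffding measure is zero. Condition (C1) holds with $\kappa=3$. By Theorem 3.1, GIS retains both active variables once $n$ exceeds a constant multiple of $\max(1,\sigma_*^2)\,\ell$.

**Example 3 (Rare spikes).** Let the predictors be independent copies of $\xi(1+RB)$, where $\xi$ is a random sign, $B$ is an independent Bernoulli variable, and $R>0$. Designs of this type are used in [9] to make basis pursuit fail. Corollary 3.1 applies with $q=1/2$, whatever the size and frequency of the spikes.

## APPENDIX A. PROOFS

Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line. Write $\bar z=\max\{-1,\min(1,z)\}$.

Let $Z'$ be an independent copy of $Z$, and put $\xi_k=(Z_k,Z_k')$. We may take $D^{(k)}=g_k(Z_k)-g_k(Z_k')$. Every bounded odd function of $D^{(k)}$ has mean zero.

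**Lemma A.1.** *Assume (C1).*

*(a) For square-integrable $f_k$,*
$$
\kappa^{-1}\sum_k\operatorname{Var}f_k(\xi_k)\le\operatorname{Var}\sum_kf_k(\xi_k)\le\kappa\sum_k\operatorname{Var}f_k(\xi_k).
$$

*(b) For nonnegative $f_k$, $E\prod_kf_k(\xi_k)\le\prod_k\{Ef_k(\xi_k)^\kappa\}^{1/\kappa}$.*

*(c) There are a random vector $H$, given which the $\xi_k$ are independent, and a constant $\gamma=\gamma(\kappa)\in(0,1/2)$ with the following property. Let $h_k$ be indicator functions of $\xi_k$ with $\mu=\sum_kEh_k\le1$. Put $\pi_k=E(h_k\mid H)$ and $\Pi=\sum_k\pi_k$. Then*
$$
\sum_kE\pi_k^2\le\mu^{1+2\gamma},\qquad E\Pi^2\le3\kappa\mu^{1+2\gamma}.
$$

*Proof.* (a) We use the argument of [5]. Expand each $f_k$ in orthonormal Hermite polynomials of two variables. Different multi-indices are uncorrelated. A multi-index of total degree $m\ge1$ contributes the quadratic form of the matrix $(\Sigma_{jk}^m)$. This matrix is the Schur product of $\Sigma$ with a correlation matrix, so its eigenvalues lie between the extreme eigenvalues of $\Sigma$.

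(b) Theorem 1 of [3] gives this inequality whenever the $\xi_k$ are jointly Gaussian, each is standard normal, and their joint covariance is at most $\kappa I$.

(c) Put $\varrho^2=1-1/(2\kappa)$. Write $Z=\varrho U+(1-\varrho^2)^{1/2}U^*$, where $U^*$ is standard normal and independent of the Gaussian vector $U$. The covariance of $U$ is the correlation matrix $\{\Sigma-I/(2\kappa)\}/\varrho^2$, whose norm is at most $2\kappa$. Decompose $Z'$ in the same way and let $H=(U,U')$.

Nelson's inequality [15] states that $\|E\{f(\xi_k)\mid H\}\|_2\le\|f(\xi_k)\|_{1+\varrho^2}$. Hence $E\pi_k^2\le(Eh_k)^{1+2\gamma}$, where $1+2\gamma=2/(1+\varrho^2)$. Summing gives the first bound. The upper bound in (a), applied to $H$, gives $E\Pi^2\le\mu^2+2\kappa\sum_kE\pi_k^2$, and the second bound follows. ∎

*Proof of Proposition 2.1.* Write $V=V(u)$.

**Step 1: upper bounds.** For $0<t\le1$ and any real value of $S$,
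$$
\Big|G_{t,F}-t\rho'(S)\sum_{k\in F}\bar z_k\Big|\le4\sum_{k\in F}\bar z_k^2.\tag{A.1}
$$
Indeed, Taylor's formula applies to the terms with $|z_k|\le1$, and the bounds on $\rho$ and $\rho'$ apply to the others.

The function $\psi(x)=E\rho'(x+\zeta)$ is odd and satisfies $|\psi(x)|\le2\min(1,|x|)$. Consequently
$$
E\rho(x+\zeta)-E\rho(\zeta)\le2\min(1,x^2).
$$
By Lemma A.1(a),
$$
E\min(1,W^2)\le E\Big(\sum_k\bar z_k\Big)^2+P\big(\max_k|z_k|>1\big)\le2\kappa V.
$$
This proves the second assertion of (i). By (A.1) and the Cauchy–Schwarz inequality,
$$
|EG_{1,F}|\le2(2\kappa V)^{1/2}(\kappa V)^{1/2}+4V\le8\kappa V,
$$
which is (ii).

**Step 2: small and large contributions.** Put $\delta=1/(40\kappa^2)$ and suppose that $V\le c_0\le\delta^2$. Define
$$
l_k=z_k\mathbf 1(|z_k|\le\delta),\qquad h_k=\mathbf 1(|z_k|>\delta),\qquad L=\sum_kl_k,\qquad M=\sum_kh_k .
$$
A subscript $-k$ omits the $k$th summand. Let $V_l=\sum_kEl_k^2$ and $V_h=V-V_l$. Note that $\mu=EM\le V/\delta^2\le1$.

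Lemma A.1(a) gives $V_l/\kappa\le EL^2\le\kappa V_l$. Take $t=1/(\kappa\delta)$. Lemma A.1(b), together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$
E\cosh(tL)\le\exp\{V_l/(\kappa\delta^2)\}\le1+2V_l/(\kappa\delta^2).
$$
Since $\cosh x-1\ge x^4/24$, we obtain
$$
EL^4\le48\kappa^3\delta^2V_l=0.03\,V_l/\kappa.\tag{A.2}
$$

The interaction of a large contribution with the others is measured by
$$
\Xi=\sum_kE\{h_k(|L_{-k}|+M_{-k})\}.
$$
Since $L=L_{-k}$ when $h_k=1$, we have $E(M|L|)\le\Xi$. Conditional independence allows us to replace $h_k$ by $\pi_k$ in the definition of $\Xi$. Lemma A.1(c) and the Cauchy–Schwarz inequality then give
$$
\Xi\le E(\Pi|L|)+\sum_kE(\pi_k|l_k|)+E\Pi^2\le6\kappa(V/\delta^2)^{1+\gamma}.\tag{A.3}
$$
Thus $\Xi\le Cc_0^\gamma V$.

**Step 3: the lower bound in (i).** Considering the cases $M=0$, $M=1$ and $M\ge2$ shows that
$$
\rho(W)\ge\rho(L)-2M|L|+\sum_kh_k\{\rho(z_k)-2|L_{-k}|-2M_{-k}\}.
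$$
Since $\rho(x)\ge x^2-x^4$, it follows that
$$
E\rho(W)\ge0.97\,V_l/\kappa+V_h-4\Xi\ge V/(2\kappa)
$$
when $c_0$ is small enough. If instead $V(u)>c_0$, choose $t\in(0,1)$ with $V(tu)=c_0$ and use $\rho(W)\ge\rho(tW)$.

**Step 4: proof of (iii).** Here $P(|\zeta|>1/2)\le4c_0\le1/8$. For $|x|\le1/2$, the quantity $x\{\rho'(x+\zeta)-\rho'(\zeta)\}$ equals $2x^2$ when $|\zeta|\le1/2$. It is at least $-2x^2$ in all cases. Hence
$$
x\psi(x)\ge\tfrac32x^2\quad(|x|\le\tfrac12),\qquad x\psi(x)\ge\tfrac32x^2-16x^4\quad(x\in\mathbb R).\tag{A.4}
$$
Together with (A.2), this gives $E\{\rho'(L+\zeta)L\}\ge V_l/\kappa$.

If $h_k=0$, Taylor's formula bounds the $k$th summand of $G_t$ below by $t\rho'(S)l_k-t^2l_k^2$. If $h_k=1$, that summand is at least
$$
\rho(z_k)-\rho((1-t)z_k)-4\min(1,|S-z_k|).
$$
We also have
$$
\min(1,|S-z_k|)\le\min(1,|\zeta|)+|L_{-k}|+M_{-k},\qquad |\rho'(S)-\rho'(L+\zeta)|\le4M,
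$$
and $E\min(1,|\zeta|)\le c_0^{1/2}$. Therefore, for $0<t\le1$,
$$
EG_t\ge(t/\kappa-t^2)V_l+\sum_kE\big[h_k\{\rho(z_k)-\rho((1-t)z_k)\}\big]-\mathcal R,
$$
where $\mathcal R=8\Xi+4\mu c_0^{1/2}\le Cc_0^\gamma V$.

The middle sum is nonnegative, and it is at least $V_h$ when $t=1$. Thus
$$
EG_\tau\ge V_l/(4\kappa^2)-\mathcal R,\qquad EG_1\ge V_h-V_l-\mathcal R.
$$
It follows that $E(G_1+8\kappa^2G_\tau)\ge V-9\kappa^2\mathcal R$. This is at least $V/2$ when $c_0$ is small enough. ∎

The next lemma transfers these inequalities to the sample. In it, $\varepsilon$ may be any real random variable, and the pairs $(D_i,\varepsilon_i)$ are i.i.d. For $u\in\mathbb R^p$ and $a\in\mathbb R$, take $\zeta=a\varepsilon$ in (2.2). Let $P_n$ denote the sample average. Let $\tilde P_n$ denote the average after at most $n_0$ of the values $S_i$ have been replaced arbitrarily, with the $z_k$ left unchanged.

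**Lemma A.2.** *Assume (C1). For every $\eta>0$ there is $C_2=C_2(\kappa,\eta)$ such that, with probability at least $1-(np)^{-3}$,*
$$
|\tilde P_n\rho(S)-E\rho(S)|\le\eta+C_2(K\ell+n_0)/n,\tag{A.5}
$$
$$
|\tilde P_nG_{t,F}-EG_{t,F}|\le\eta V(u)+C_2(K\ell+n_0)/n\quad\text{if }V(u)\le1.\tag{A.6}
$$
*Both bounds hold simultaneously for all $1\le K\le n$, $\|u\|_0\le K$, $a\in\mathbb R$, $t\in\{\tau,1\}$, $F$, $n_0$ and all replacements.*

*Proof.* Fix a small $\lambda\in(0,1)$ and put $\Psi(x)=\frac12\log\cosh(2\lambda x)$. This function is even, convex and $\lambda$-Lipschitz, and
$$
\lambda|x|-\tfrac12\le\Psi(x)\le\lambda^2x^2.
$$
The constants $C$ in this proof do not depend on $\lambda$. We may assume that $F$ lies in the support of $u$.

**Step 1: symmetrization.** Let $\mathcal F_K$ consist of the functions $\pm\rho(S)$ and $\pm G_{t,F}$ with $\|u\|_0\le K$. They are continuous in $(u,a)$, so the suprema below are measurable.

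On any $2n$ points, $\mathcal F_K$ has a net of radius $1/n$ in the maximum norm with at most $e^{CK\ell}$ elements. To see this, fix the support of $u$, the set $F$, the value of $t$ and the sign. At the $2n$ points, $S$ and the $S-tz_k$ give at most $2n(K+1)$ linear forms in at most $K+1$ parameters. Their positions relative to a grid of mesh $1/(4nK)$ on $[-2,2]$ determine the function values to within $1/n$. These positions are described by at most $68n^4$ hyperplanes, which produce at most $(136n^4+1)^{K+1}$ sign patterns. The initial choices number at most $e^{CK\ell}$.

Define
$$
T_K=n\sup_{f\in\mathcal F_K}\{\lambda(Ef-P_nf)-E\Psi(f)-P_n\Psi(f)\}.
$$
Let $f_i$ and $f_i'$ be the values of $f$ on the sample and on an independent copy. Let $\chi_i$ be independent random signs. By Jensen's inequality and exchangeability,
$$
Ee^{T_K}\le E\sup_f\exp\sum_i\{\lambda\chi_i(f_i'-f_i)-\Psi(f_i')-\Psi(f_i)\}.
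$$
Convexity gives $\log\cosh\{\lambda(x-x')\}\le\Psi(x)+\Psi(x')$. Thus, for fixed function values, the exponential has expectation at most one over the signs. Passing to the net changes the exponent by at most 4. Hence $Ee^{T_K}\le e^{CK\ell}$.

By Markov's inequality and a union bound, with probability at least $1-\frac12(np)^{-3}$,
$$
\lambda|P_nf-Ef|\le E\Psi(f)+P_n\Psi(f)+CK\ell/n\tag{A.7}
$$
for all $K\le n$ and $f\in\mathcal F_K$. For $f=\rho(S)$ we have $\Psi(f)\le4\lambda^2$, and replacements change the average by at most $2n_0/n$. This proves (A.5) for small $\lambda$.

**Step 2: envelopes.** By (A.1), for any value of $S$,
$$
|G_{t,F}|\le2\Big|\sum_F\bar z_k\Big|+4\sum_F\bar z_k^2 .
$$
For each $k$, divide $[0,\infty]$ into at most $n^2+1$ intervals, on each of which $v_k$ increases by at most $n^{-2}$. We use the conventions $v_k(\infty)=P(D^{(k)}\ne0)$ and $\overline{\infty\cdot x}=\operatorname{sign}x$. If $|u_k|$ lies in the interval with endpoints $t_-<t_+$, put
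$$
z_k^\circ=\operatorname{sign}(u_k)\,\overline{t_-D^{(k)}},\qquad w_k=\big|\overline{t_+D^{(k)}}-\overline{t_-D^{(k)}}\big|.
$$
Then $|\bar z_k-z_k^\circ|\le w_k\le1$. Also $Ew_k^2\le v_k(t_+)-v_k(t_-)\le n^{-2}$, so $Ew_k\le1/n$. It follows that
$$
|G_{t,F}|\le\Lambda:=2|A|+B,\qquad A=\sum_Fz_k^\circ,\qquad B=\sum_F\{4(z_k^\circ)^2+10w_k\}.
$$
For each $K$ there are at most $e^{CK\ell}$ such envelopes $\Lambda$, and they are fixed before the sample is drawn.

Put $m=\sum_FE(z_k^\circ)^2+K/n$. If $V(u)\le1$, then $m\le V(u)+K/n\le2$. Let $t_0=1/(14\kappa)$. The summands of $A$ are centered and bounded by 1, and those of $B$ lie in $[0,14]$. Lemma A.1(b) therefore gives
$$
Ee^{\pm t_0A}\le e^{\kappa t_0^2m},\qquad Ee^{t_0B}\le e^{20t_0m}.
$$
By convexity, $E\cosh(t_0\Lambda/4)\le1+Cm$. Since $\cosh(\vartheta x)-1\le\vartheta^2(\cosh x-1)$ for $0\le\vartheta\le1$, we obtain
$$
Ee^{2\Psi(\Lambda)}=E\cosh(2\lambda\Lambda)\le1+C\lambda^2m\qquad(\lambda\le t_0/8).
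$$
Apply Jensen's inequality to $E\Psi(\Lambda)$. Apply the exponential Markov inequality to $P_n\Psi(\Lambda)$, with a union bound over $K$ and the envelopes having $m\le2$. With probability at least $1-\frac12(np)^{-3}$,
$$
E\Psi(\Lambda)+P_n\Psi(\Lambda)\le C\lambda^2V(u)+CK\ell/n\tag{A.8}
$$
for all $u$ under consideration.

**Step 3: conclusion.** If the replaced indices form the set $O$, then
$$
|\tilde P_nG_{t,F}-P_nG_{t,F}|\le\frac2n\sum_{i\in O}\Lambda_i\le\frac2\lambda P_n\Psi(\Lambda)+\frac{n_0}{\lambda n}.
$$
Combining this with (A.7) and (A.8) bounds the left side of (A.6) by
$$
C\lambda V(u)+C(K\ell+n_0)/(\lambda n).
$$
Take $\lambda$ small enough in terms of $\eta$ and $\kappa$. ∎

*Proof of Theorem 3.1.* Set $c_1=c_0/(16\kappa)$ and $\eta=c_1/4$. Then $9\kappa^2\eta\le1/4$. Work on the event of Lemma A.2, which does not involve $\beta$, $\alpha$ or the replacements. We choose $C_1$ large below, and then $c$ small.

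Put
$$
u=(\beta-\hat b)/\hat r,\qquad \zeta=\varepsilon/\hat r,\qquad K=s+\|\hat b\|_0,\qquad \mathcal E=(K\ell+n_0)/n.
$$
Expectations refer to an independent $(D,\varepsilon)$, with $u$ and $\hat r$ held fixed.

**Step 1: the output lies in the range of Proposition 2.1(iii).** Since $Q_{\hat r}(\hat b)\le c_1$, we have $\|\hat b\|_0\ell/n\le c_1/C_1$. Hence $K\le n$ and $\mathcal E\le c+c_1/C_1$. Take $C_1\ge\max(2,4C_2)$ and $c\le\min\{1/2,\,c_1/(4C_2)\}$. Then (A.5) gives
$$
E\rho(S)\le2c_1.\tag{A.9}
$$
Because $\zeta$ is symmetric and independent of $W$, we have $|S|\ge\max(|W|,|\zeta|)$ with conditional probability at least $1/2$, given $W$ and $|\zeta|$. Thus $E\rho(W)$ and $E\rho(\zeta)$ are both at most $4c_1=c_0/(4\kappa)$. Proposition 2.1(i) now gives $V(u)\le c_0/2$.

**Step 2: local optimality.** Changing a nonzero coordinate of $\hat b$ cannot increase the penalty, so it lowers the empirical loss by at most $1/n$. Changing a zero coordinate lowers the loss by at most $\Delta+1/n$. At most $s$ coordinates in the support of $u$ are of the second kind.

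Moving $\hat b_k$ a fraction $t$ of the way towards $\beta_k$ replaces $S$ by $S-tz_k$. Hence
$$
\tilde P_nG_t\le s\Delta+K/n\le s\Delta+\mathcal E\qquad(t=\tau,1).
$$
Proposition 2.1(iii) and (A.6) give
$$
V(u)/2\le9\kappa^2\{s\Delta+(1+C_2)\mathcal E+\eta V(u)\},
$$
and so
$$
V(u)\le36\kappa^2\{s\Delta+(1+C_2)\mathcal E\}.\tag{A.10}
$$

Let $F=\hat{\mathcal A}\setminus\mathcal A$. Deleting a coordinate in $F$ saves $\Delta$ in penalty. It must therefore raise the empirical loss by at least $\Delta-1/n\ge\Delta/2$. Proposition 2.1(ii) and (A.6) yield
$$
|F|\Delta/2\le-\tilde P_nG_{1,F}\le(8\kappa+1)V(u)+C_2\mathcal E.\tag{A.11}
$$

By (A.10) and (A.11),
$$
V(u)+|F|\Delta\le C_3(s\Delta+\mathcal E),
$$
where $C_3$ depends only on $\kappa$ and not on the choice of $C_1$. Moreover, $\mathcal E\le2\theta_n+|F|\ell/n$. Choosing $C_1\ge2C_3$ absorbs the term in $|F|$ and gives
$$
V(u)+\Delta\|\hat b\|_0+\mathcal E\le C\theta_n.\tag{A.12}
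$$
This proves the bound on $|\hat{\mathcal A}|$.

**Step 3: the final scale.** Suppose that $\hat r>r_{\min}$. The procedure then stopped because $Q_{\hat r/2}(\hat b)>c_1$. Apply (A.5) and Proposition 2.1(i) to $(2u,2\zeta)$, and use (2.1) and (A.12). This gives
$$
c_1<E\rho(2\varepsilon/\hat r)+\eta+C\theta_n .
$$
Take $c$ so small that $C\theta_n\le c_1/4$. By the definition of $\sigma$,
$$
c_1/2<E\rho(2\varepsilon/\hat r)\le4\sigma^2/\hat r^2+c_1/4 .
$$
Hence $\hat r\le4\sigma/\sqrt{c_1}$. In all cases, therefore, $\hat r\le C\sigma_*$. The first bound in (3.1) follows from (2.1) and (A.12). The screening statements follow because $\hat b_k=0$ outside $\hat{\mathcal A}$. ∎

*Proof of Corollary 3.1.* We have $v_k(t)\ge q\min(1,t^2)$. For small $c'$, (3.1) gives
$$
\sum_k\min\{1,(\hat b_k-\beta_k)^2/\sigma_*^2\}\le C\theta_n/q\le1/4 .
$$
No term is truncated, so the Euclidean bound follows. If $e=0$, take $\sigma=0$ to obtain $\|\hat b-\beta\|_2\le r_{\min}/2$. Under the last assumptions of the corollary, this forces $\mathcal A\subset\hat{\mathcal A}$.

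Now let $b'$ be any solution supported on $\hat{\mathcal A}$. It has at most $Cs$ nonzero entries and generates the same differences $y_i$ as $\beta$. After decreasing $c'$, the bound just proved applies to both vectors, on the same event and for every precision. GIS receives the same input in both cases. Letting the precision tend to zero shows that $b'=\beta$. ∎

*Proof of Theorem 3.2.* Condition on a first sample that belongs to the event of Theorem 3.1. On the second sample,
$$
R_k=(\beta_k/\hat r)D^{(k)}+\zeta_k,
$$
where $\zeta_k$ is symmetric and independent of $D^{(k)}$. The full residual is $S=\zeta_k+u_kD^{(k)}$. The symmetry argument following (A.9) gives $E\rho(\zeta_k)\le4c_1$.

Put $m_k(x)=E\rho(x+\zeta_k)-E\rho(\zeta_k)$. For $|x|\le1/2$, integrating (A.4) with $\zeta=\zeta_k$ gives $m_k(x)\ge3x^2/4$. For $|x|>1/2$, since $c_1<10^{-4}$,
$$
m_k(x)\ge\rho(x)-2(4c_1)^{1/2}-4c_1\ge\rho(x)/2 .
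$$
Hence $Em_k(tD^{(k)})\ge v_k(t)/2$ for every $t$.

Apply Lemma A.2 with $K=1$, once for each $k$, with $\zeta_k$ in place of $\varepsilon$. Outside an event of probability at most $p(np)^{-3}$,
$$
P_n\{\rho(\zeta_k+tD^{(k)})-\rho(\zeta_k)\}\ge v_k(t)/4-C_2\ell/n\qquad\text{for all }k,t .
$$
For $k\in\mathcal I$ we have $R_k=\zeta_k$, so $\tilde\omega_k\le C_2\ell/n$. For $k\in\mathcal A$, the choice $t=\beta_k/\hat r$ gives
$$
\tilde\omega_k\ge v_k(\beta_k/\hat r)/4-C_2\ell/n .
$$
Since $\hat r\le C\sigma_*$, this exceeds $C_2\ell/n$ when $C'$ is large enough. The total failure probability is at most $(1+p)(np)^{-3}\le(np)^{-2}$. ∎

*Proof of Theorem 3.3.* We use Assouad's method. For $k\le s$, choose $t_k>0$ with $v_k(t_k)=1/(16n)$, and let $a_k$ be a median of $X_k$. Consider the $2^s$ models with $\beta_k\in\{0,t_k\}$ for $k\le s$, all other coefficients zero, and $\alpha=-\sum_k\beta_ka_k$.

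The symmetrization inequality gives $P(|X_k-a_k|>x)\le2P(|D^{(k)}|>x)$. For two models that differ only in coordinate $k$, the Hellinger affinity of one observation is therefore
$$
E\exp\{-t_k^2(X_k-a_k)^2/8\}\ge1-2v_k(t_k)=1-1/(8n).
$$
For $2n$ observations it is at least $3/4$. The two error probabilities of any test then sum to at least $(3/4)^2/2>1/4$. This proves the second assertion.

Round each $\tilde b_k$ to the nearer of $0$ and $t_k$. Under the uniform prior on the $2^s$ models, the expected number of wrong coordinates is at least $s/8$. Since there are at most $s$, at least $s/16$ are wrong with probability at least $1/15$. Each wrong coordinate contributes at least $v_k(t_k/2)\ge1/(64n)$ to $V(\tilde b-\beta)$. ∎

*Proof of Proposition 4.1.* For $k\le s$, the variable $Y-X_k$ is Cauchy with scale $s-1$ and is independent of $X_k$. Its density is at most $1/(s-1)$. Hence
$$
\sup_{x,y}|F_{k,Y}(x,y)-F_k(x)F_Y(y)|\le E\min\{1,|D^{(k)}|/(s-1)\}=O(\log s/s).
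$$
Empirical distribution functions in one and two dimensions have uniform error $O_P(n^{-1/2})$, uniformly over the underlying law [8]. The assumption on $n$ therefore gives $n\hat\omega_k=O_P(1)$.

Given the responses, the statistics $\hat\omega_j$, $j>s$, are i.i.d., with a law that depends only on $n$. By the weak convergence of the independence process [2], $2n\hat\omega_j$ converges in law to the integrated square of a Brownian pillow. This limit has unbounded support.

Thus, for each fixed $x$, a positive proportion of the $p-s$ inactive predictors have $n\hat\omega_j>x$, with probability tending to one. Since $d=o(p)$, a given active predictor is retained with probability tending to zero. The active predictors are exchangeable, so the proposition follows. ∎
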